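\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\xh}{\tilde{x}}
\newcommand{\yh}{\tilde{y}}
\newcommand{\Sh}{\tilde{S}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\weak}[1]{\lVert{#1}\rVert_{H^{-1}}}
\DeclareMathOperator{\avg}{avg}

\title{Spectral CT calibrates itself:\\ uniqueness, stability, and convex reconstruction\\ with unknown detector responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

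\begin{document}
\maketitle

\begin{abstract}
Image reconstruction in spectral computed tomography (CT) requires the nonlinear response of every detector cell, and these responses are difficult to measure. Methods that estimate them together with the image have been proposed, but existing reconstruction guarantees assume that they are known. In this work, we prove that for almost every object, of any shape and with any number of materials, one two-dimensional scan and an air scan determine both the image and the spectrum of every cell that sees the object. The responses are assumed to be invertible, but no relation between different cells is required. For objects that fill a centered disc, we also remove the parametric model: with an arbitrary smooth invertible response in each cell, the image is determined with H\"older stability, up to two ambiguities that are then unavoidable. As a consequence, a single convex program recovers the image from Poisson counts, up to these ambiguities, at a polynomial rate. The proofs show that the fine texture of the object, however faint, can take the place of a calibration phantom.
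\end{abstract}

\section{Introduction}
This paper studies measurement models of the form
\begin{equation}\label{eqn:model}
\textnormal{Expected counts at cell $\alpha$ and view $\theta$} \;=\; \Lambda\big(\alpha,Px(\alpha,\theta)\big),
\end{equation}
where $x$ is an image made of $m$ materials, $Px$ records the amount of each material along each ray, and $\Lambda(\alpha,\cdot)$ is the nonlinear response of detector cell $\alpha$. Models of this form describe photon-counting computed tomography (CT). We are interested in the case where $x$ and $\Lambda$ are \emph{both} unknown.

Even when $\Lambda$ is known, maximum likelihood estimation of $x$ is a nonconvex problem. \citet{barber} analyze an ADMM algorithm for it under a restricted strong convexity condition, which for CT they check numerically, and they name simultaneous estimation of the calibration parameters as a direction for future work. For the simultaneous problem, there is a question that comes before convergence. Each cell has its own unknown function, and different cells never need to agree. Do the data determine the answer at all?

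We show that, for almost every object, they do. For objects that fill a centered disc, we show moreover that the problem is stable and can be solved by convex optimization.

\paragraph{Outline} Section~\ref{sec:setting} defines the model and reviews earlier work. Section~\ref{sec:theory} presents our uniqueness and stability theorems, and Section~\ref{sec:application} applies the latter to reconstruction from finitely many noisy counts. Limitations and open questions are collected in Section~\ref{sec:discussion}. The probabilistic estimates are proved in the Appendix.

\section{Setting and background}\label{sec:setting}
Let $D\subset\R^2$ be the open unit disc, centered on the axis of rotation, and write $u_\theta=(\cos\theta,\sin\theta)$ and $u_\theta^\perp=(-\sin\theta,\cos\theta)$. The projection of an image $x:D\to\R^m$ is
\[Px(\alpha,\theta)=\int_{-\sin\alpha}^{\sin\alpha}x\big(\cos\alpha\cdot u_\theta+t\, u_\theta^\perp\big)\,\mathsf{d}t,\qquad \alpha\in(0,\pi),\ \theta\in\T=\R/2\pi\mathbb{Z}.\]
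Cell $\alpha$ thus measures the rays at signed distance $\cos\alpha$ from the axis, as in a rotating parallel-beam or fan-beam scanner.

We extend functions of $(\alpha,\theta)$ from $(0,\pi)\times\T$ to $\T^2$ so that they are odd in $\alpha$. On $\T$ and $\T^2$ we use normalized measure, with $L^2$ norm $\norm{\cdot}$, inner product $\inner{\cdot}{\cdot}$, and Sobolev norms $\norm{\cdot}_{H^\tau}$. We write $e_{nk}=e^{\ii(n\alpha+k\theta)}$ for the Fourier modes, $\avg v$ for the average of $v$ over $\theta$ (a function of $\alpha$), and $v^\circ=v-\avg v$. Similarly, $x^\circ$ is the image $x$ minus its average over rotations. The standard basis of $\R^m$ is $\ev_1,\dots,\ev_m$. Identities between functions are understood to hold almost everywhere.

\paragraph{Responses} A \emph{cellwise map} is a measurable function $\Psi(\alpha,y)$ of a cell $\alpha$ and a vector $y$. Its derivatives are always taken in $y$, and we set
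\[\norm{\Psi}_{C^r}=\sup_\alpha\,\norm{\Psi(\alpha,\cdot)}_{C^r},\qquad\textnormal{where } r=30m\textnormal{ throughout}.\]
We call $\Psi$ \emph{smooth} if each of its derivatives is bounded on bounded sets, uniformly in $\alpha$. No regularity in $\alpha$ is ever assumed. To match the odd extension, we put $\Psi(-\alpha,y)=-\Psi(\alpha,-y)$.

The main example is the spectral CT model of \citet{barber}, with energy windows $w=1,\dots,n_w$ and energy levels $i=1,\dots,n_i$:
\begin{equation}\label{eqn:spectral}
\Lambda^S_w(\alpha,y)=\sum_i S_{wi}(\alpha)\exp\{-\mu_i\cdot y\}.
\end{equation}
The attenuation vectors $\mu_i\in\R^m$ are known. A \emph{calibration} $S$ is any collection of bounded, measurable, nonnegative functions $S_{wi}$. The counts $\Lambda^S(\alpha,0)$ recorded with an empty scanner form the \emph{air scan}.

\paragraph{Consistency conditions} Let $\mathcal{A}=\{(n,k)\in\mathbb{Z}^2:|k|<n,\ n-k\textnormal{ odd}\}$, and let $U_{n-1}(\cos\alpha)=\sin(n\alpha)/\sin\alpha$. The Zernike polynomials
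\begin{equation}\label{eqn:zernike}
Z_{nk}(z)=\frac{\sqrt n}{2\pi}\int_0^{2\pi}U_{n-1}(z\cdot u_\theta)\,e^{\ii k\theta}\,\mathsf{d}\theta,\qquad (n,k)\in\mathcal{A},
\end{equation}
have degree $n-1$, are bounded by $\sqrt n$ on $D$, and form an orthonormal basis of $L^2(D,\mathsf{d}z/\pi)$. They satisfy \citep{cormack,natterer}
\begin{equation}\label{eqn:svd}
PZ_{nk}=2n^{-1/2}\sin(n\alpha)\,e^{\ii k\theta}.
\end{equation}
Call a frequency $(n,k)$ \emph{forbidden} if $|n|\le|k|$ and $k\neq0$, and let $\Pi$ be the orthogonal projection onto the forbidden frequencies. By~\eqref{eqn:svd},
\[\Pi Px=0\quad\textnormal{for every }x\in L^2(D).\]
This is a form of the Helgason--Ludwig consistency conditions.

\paragraph{Two ambiguities} If $x_{\textnormal{rad}}$ is a radial image, then $Px_{\textnormal{rad}}$ depends only on $\alpha$, so adding $x_{\textnormal{rad}}$ to the object has the same effect as placing a fixed filter in front of each cell. If no parametric form is imposed on $\Lambda$, then a change of material basis can be absorbed into the response as well. In the general model~\eqref{eqn:model}, the most we can hope to recover is therefore $x^\circ$, up to an invertible $m\times m$ matrix.

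\subsection{Background and prior work}\label{sec:prior}

\subsubsection{Reconstruction with a known response}
Inverting $\Lambda(\alpha,\cdot)$ ray by ray goes back to \citet{alvarez}, and conditions for this inverse to exist are studied by \citet{bal}. For a single material, \citet{lou} solve the reconstruction problem through a variational inequality. For two materials, one window, and arbitrary measurement vectors, \citet{chen} show that it is NP-hard. In these works, as in \citet{barber}, the response is given.

\subsubsection{Simultaneous calibration and reconstruction}
In practice, responses are fitted in a separate calibration experiment (see, e.g., \citet{sidky}). \citet{ha} propose alternating minimization for estimating the spectrum together with the image. \citet{gu} treat one material and one unknown spectrum; they describe a scaling ambiguity and prove biconvexity and local convergence properties. \citet{lesaint} fit a polynomial inverse response for dual-energy CT by minimizing the violation of consistency conditions, and evaluate it by simulation. The estimator in Section~\ref{sec:application} is a cell-by-cell, nonparametric version of their idea.

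\subsubsection{Identifying a nonlinearity from its artifacts}
A nonlinear function of a projection has new singularities at rays that are tangent to two edges. This is the origin of metal streak artifacts \citep{park,palacios,katsevich}. The closest theorem to ours that we know of is due to \citet{wang}, who models beam hardening by a single polynomial applied to the projection of a metal region, and proves that the streaks determine this polynomial. The principle that interacting waves reveal a nonlinearity is also central to \citet{kurylev}. We use the same principle. The new difficulty is that the nonlinearity may change arbitrarily from one cell to the next, which itself creates singularities, and these could mask or cancel the interaction.

\subsection{Preview of new results}
Theorem~\ref{thm:unique} shows that in the spectral model~\eqref{eqn:spectral}, the radial ambiguity is the only one, and that an air scan removes it. Theorem~\ref{thm:stable} shows that in the general model~\eqref{eqn:model}, for objects filling the disc, the two ambiguities above are the only ones, and gives a H\"older stability estimate. Theorem~\ref{thm:estimator} converts this estimate into an error bound for a convex program.

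\section{Uniqueness and stability guarantees}\label{sec:theory}

Some condition on the object is necessary. A radial object shows each cell only one value of $y$, so it cannot reveal that cell's response. There are also nonradial exceptions, even when all cells share one response. If $B$ is the disc of radius $\rho$ centered at $z_0$, then the image $x_B(z)=\pi^{-1}(\rho^2-|z-z_0|^2)^{-1/2}\mathbf{1}_B(z)$ has projection $1$ on every ray meeting $B$. Take $B_c$ to have radius $(2-c)/4$ and center $(c/8,0)$. These discs are nested, so $x=\int_0^1x_{B_c}\,\mathsf{d}c$ satisfies $\psi(Px)=P\int_0^1\psi'(c)x_{B_c}\,\mathsf{d}c$ for every smooth $\psi$ with $\psi(0)=0$. Thus every such distortion of $Px$ is again a projection. We will show that objects of this kind form a null set.

\subsection{Almost every object}
Fix any $\sigma>0$, and define the random \emph{texture}
\[\Xi=\sum_{(n,k)\in\mathcal{A}}\frac{\sigma}{n^{3/2}\log^2(n+1)}\,\xi_{nk}Z_{nk}.\]
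Here the $\xi_{nk}$ with $k\ge0$ are independent standard Gaussian vectors, in $\mathbb{C}^m$ for $k>0$ and in $\R^m$ for $k=0$, and $\xi_{n,-k}=\overline{\xi_{nk}}$.

\begin{assumption}[Object]\label{asm:object}
The set $\Omega$ is either $D$, or a nonempty open set with Lipschitz boundary whose closure lies in $D$. The true image is
\[\xh=x_0+\mathbf{1}_\Omega\cdot\Xi,\]
where $x_0$ is any fixed bounded image that vanishes outside $\Omega$ and lies in $H^{\tau}(D)$ for every $\tau<1/2$.
\end{assumption}

We write $\yh=P\xh$. The following facts are proved in Appendix~\ref{app:regularity}.
\begin{lemma}\label{lem:regularity}
We have $\E\norm{\Xi}_\infty\le C\sigma$, and $\E\norm{\yh}_{H^\tau}^2<\infty$ for every $\tau<1$.
\end{lemma}

\paragraph{Motivation} The condition on $x_0$ holds for every bounded image of bounded variation supported in $\Omega$, and in particular for piecewise smooth images with edges. The texture has the same Sobolev regularity as an edge, and it can be as faint as we like. Since $x_0$ is arbitrary, a property that holds almost surely under Assumption~\ref{asm:object} holds for ``almost every image'' in the sense commonly used for function spaces \citep{hunt}. Neither $x_0$ nor $\Xi$ nor $\sigma$ is known to the analyst.

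\subsection{Conditions on the spectral model}
The conditions in this subsection are needed only for Theorem~\ref{thm:unique}.

\begin{assumption}[Spectral model]\label{asm:spectral}
The vectors $\mu_1,\dots,\mu_{n_i}$ are distinct, and the identity is the only matrix that permutes them. The true calibration $\Sh$ satisfies $\sum_w\Sh_{wi}(\alpha)>0$ for all $i$ and $\alpha$, and $\Lambda^{\Sh}(\alpha,y)\neq\Lambda^{\Sh}(\alpha,0)$ for all $\alpha$ and all $y\neq0$.
\end{assumption}
The first condition implies that the $\mu_i$ span $\R^m$, and it holds for generic attenuation tables once $n_i>m$. The last condition says that no nonzero combination of materials is indistinguishable from air.

We call a pair $(x,S)$ \emph{decodable} if $x$ is bounded and there is a smooth cellwise map $\Gamma$ such that
\[\Gamma\big(\alpha,\Lambda^S(\alpha,y)\big)=y\quad\textnormal{for $y=0$ and for every $y=Px(\alpha,\theta)$}.\]
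In words, material decomposition would be possible ray by ray if $S$ were known. This holds, for example, if $S(\alpha)$ ranges over a compact family of spectra whose responses are injective immersions near a box containing $0$ and the values of $Px$.

\subsection{Main results}

\begin{theorem}[Uniqueness]\label{thm:unique}
Under Assumption~\ref{asm:object}, the following holds almost surely. Let $\mu$ and $\Sh$ satisfy Assumption~\ref{asm:spectral}, and let $(x,S)$ be any decodable pair with the same expected counts,
\[\Lambda^S(\alpha,Px)=\Lambda^{\Sh}(\alpha,P\xh).\]
Then $x-\xh$ is radial, and with $\beta(\alpha)=P(x-\xh)$, we have $S_{wi}(\alpha)=e^{\mu_i\cdot\beta(\alpha)}\Sh_{wi}(\alpha)$ for almost every cell that has a ray meeting $\Omega$. If the air scans also agree, then $x=\xh$, and $S=\Sh$ on these cells.
\end{theorem}

The second result makes no use of the model~\eqref{eqn:spectral}. It says that a cellwise function of $\yh$ can be nearly consistent only if it is nearly linear, with the same coefficients in every cell.

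\begin{theorem}[Stability]\label{thm:stable}
There is an absolute constant $\gamma\in(0,1]$ with the following property. Under Assumption~\ref{asm:object} with $\Omega=D$, there is almost surely a finite $C=C(\xh)$ such that, for every real-valued cellwise map $\Psi$ with $\norm{\Psi}_{C^r}\le1$, the function $v=\Psi(\alpha,\yh)$ satisfies
\[\min_{A_0\in\R^m}\weak{(v-A_0\cdot\yh)^\circ}\le C\,\norm{\Pi v}^{\gamma}.\]
\end{theorem}

To interpret this, suppose that a smooth response $\Lambda$ generated the data, and that a smooth cellwise map $\Gamma$ decodes them into the projection of some image $x$. Applying Theorem~\ref{thm:stable} to the coordinates of $\Psi=\Gamma(\alpha,\Lambda(\alpha,\cdot))$, after cutting off and rescaling, gives $x^\circ=M\xh^\circ$ for a constant matrix $M$. The two ambiguities of Section~\ref{sec:setting} are therefore the only ones. In both theorems, the null set of exceptional objects does not depend on the scanner.

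\paragraph{Comparison to related work} The result of \citet{wang} identifies one polynomial of one variable, shared by all rays. Here each cell has its own unknown function of $m$ variables, the competing image is arbitrary, and there is a stability estimate. To our knowledge, no uniqueness theorem was previously available for simultaneous calibration and reconstruction with cell-dependent responses, even for one material.

\subsection{Consistency forces zero curvature}
Both theorems rest on one estimate. For $\kappa\in(-1,1)$, let
\[z_\kappa(\alpha,\theta)=\cos\alpha\cdot u_\theta+\kappa\sin\alpha\cdot u_\theta^\perp,\]
which runs through the ray $(\alpha,\theta)$ as $\kappa$ varies. A \emph{probe} is a triple $(\chi,\kappa_1,\kappa_2)$ such that:
\begin{itemize}
\item $\kappa_1,\kappa_2\in(-1,1)$ and $|\kappa_1-\kappa_2|\notin\{0,|\kappa_1|,|\kappa_2|\}$;
\item $\chi$ is a smooth real function on $\T^2$ (not necessarily odd), invariant under translation by $(\pi,\pi)$;
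\item either $\Omega=D$, or we have $\sin\alpha\neq0$ and $z_{\kappa_1},z_{\kappa_2}\in\Omega$ on the support of $\chi$.
\end{itemize}
If $\Omega=D$, then $(1,\frac12,-\frac12)$ is a probe. In general, since $z_\kappa$ is invariant under translation by $(\pi,\pi)$, every ray meeting $\Omega$ lies in the set $\{\chi\neq0\}$ for some probe.

\begin{proposition}\label{prop:curvature}
Fix a probe. Under Assumption~\ref{asm:object}, there is almost surely a finite $C$ such that every real-valued cellwise map with $\norm{\Psi}_{C^r}\le1$ satisfies
\[\weak{\chi^2\,\nabla^2\Psi(\alpha,\yh)}\le C\,\norm{\Pi[\Psi(\alpha,\yh)]}^{1/301}.\]
\end{proposition}

The proof is in Appendices~\ref{app:split} and~\ref{app:curvature}. For intuition, texture at the points $z_{\kappa_1}$ and $z_{\kappa_2}$ contributes waves to $\yh$ with frequencies near $(N,\kappa_1N)$ and $(-N,-\kappa_2N)$. Curvature in $\Psi$ multiplies these waves, producing the forbidden frequency $(0,(\kappa_1-\kappa_2)N)$. About $N^2$ forbidden frequencies are excited in this way. At the relevant accuracy, all the cell responses together have only about $N^{15/8}$ degrees of freedom, which is too few to cancel them.

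\subsection{Proof of Theorem~\ref{thm:unique}}
Let $\mathcal{U}$ be the open set of rays meeting $\Omega$, and note that $\yh=0$ outside $\mathcal{U}$. Cover $\mathcal{U}$ with countably many probes, and work on the event that $\yh$ is bounded and Proposition~\ref{prop:curvature} holds for all of them. After cutting off and rescaling, we find that for every smooth cellwise map $F$,
\begin{equation}\label{eqn:zero_curvature}
\Pi[F(\alpha,\yh)]=0\quad\Longrightarrow\quad\nabla^2F(\alpha,\yh)=0\textnormal{ on }\mathcal{U}.
\end{equation}

We first deduce that
\begin{equation}\label{eqn:flat}
F(\alpha,\yh)=0\textnormal{ on }\mathcal{U}\quad\Longrightarrow\quad\textnormal{all derivatives of $F$ vanish at $(\alpha,\yh)$ on }\mathcal{U}.
\end{equation}
Indeed, the maps $y_1F$ and $y_1^2F$ vanish at $\yh$ on all rays, so~\eqref{eqn:zero_curvature} applies to both. Writing $Q=\ev_1\nabla F^\top+\nabla F\,\ev_1^\top$, this gives
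\[\yh_1\nabla^2F+Q=0\quad\textnormal{and}\quad\yh_1^2\nabla^2F+2\yh_1Q=0\quad\textnormal{on }\mathcal{U}.\]
Whether or not $\yh_1=0$, it follows that $Q=0$, and hence $\nabla F=0$. Induction proves~\eqref{eqn:flat}.

Now let $\Gamma$ decode $(x,S)$, and define
\[\Psi(\alpha,y)=\Gamma\big(\alpha,\Lambda^{\Sh}(\alpha,y)\big),\qquad F(\alpha,y)=\Lambda^S\big(\alpha,\Psi(\alpha,y)\big)-\Lambda^{\Sh}(\alpha,y).\]
Then $\Psi(\alpha,\yh)=Px$ and $F(\alpha,\yh)=0$. Apply~\eqref{eqn:zero_curvature} to $\Psi$, and then~\eqref{eqn:flat} to $\nabla^2\Psi$ and to $F$. For almost every $(\alpha,\theta)\in\mathcal{U}$, the Taylor series of $\Psi(\alpha,\cdot)$ at $\yh(\alpha,\theta)$ is therefore an affine map $y\mapsto Ay+\beta$, and that of $F(\alpha,\cdot)$ is zero. The function $\Lambda^S(\alpha,Ay+\beta)-\Lambda^{\Sh}(\alpha,y)$ is entire and has the same Taylor series as $F$, so
\[\sum_iS_{wi}(\alpha)\,e^{-\mu_i\cdot\beta}e^{-(A^\top\mu_i)\cdot y}=\sum_i\Sh_{wi}(\alpha)\,e^{-\mu_i\cdot y}\quad\textnormal{for all $w$ and all $y\in\R^m$}.\]
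Sum over $w$. Since distinct exponentials are linearly independent, each of the $n_i$ vectors $\mu_i$ must occur among the $n_i$ vectors $A^\top\mu_j$. Thus $A^\top$ permutes the $\mu_i$, and so $A$ is the identity. Comparing coefficients gives $S_{wi}(\alpha)=e^{\mu_i\cdot\beta}\Sh_{wi}(\alpha)$. As the $\mu_i$ span $\R^m$, this determines $\beta=\beta(\alpha)$ independently of $\theta$. Hence $Px=\yh+\beta(\alpha)$ on $\mathcal{U}$.

For a ray of the same cell that misses $\Omega$, we have
\[\Lambda^{\Sh}(\alpha,Px-\beta)=\Lambda^S(\alpha,Px)=\Lambda^{\Sh}(\alpha,0),\]
so again $Px=\beta(\alpha)=\yh+\beta(\alpha)$, by Assumption~\ref{asm:spectral}. For a cell with no ray meeting $\Omega$, we have $Px-\yh=\Psi(\alpha,0)$. In every case $P(x-\xh)$ does not depend on $\theta$, so $x-\xh$ is radial by~\eqref{eqn:svd}.

Finally, suppose that the air scans agree. Cells with a ray meeting $\Omega$ satisfy $\Lambda^{\Sh}(\alpha,-\beta)=\Lambda^S(\alpha,0)=\Lambda^{\Sh}(\alpha,0)$, so $\beta=0$. The other cells satisfy $\Psi(\alpha,0)=\Gamma(\alpha,\Lambda^S(\alpha,0))=0$. Therefore $P(x-\xh)=0$, which completes the proof.

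\subsection{Proof of Theorem~\ref{thm:stable}}
We will need one more probabilistic result, proved in Appendix~\ref{app:gain}. It handles responses that are linear, but with coefficients that vary across cells.

\begin{lemma}\label{lem:gain}
Under Assumption~\ref{asm:object} with $\Omega=D$, there are almost surely finite $C,J_0$ such that, for all dyadic integers $J\ge J_0$ and all measurable $A:\T\to\R^m$ with $|A|\le1$ and mean $A_0$,
\[\weak{A-A_0}\le C\Big(J^{14}\,\weak{\Pi[A(\alpha)\cdot\yh]}+J^{-1/4}\Big).\]
\end{lemma}

Fix an outcome for which $\yh\in L^\infty\cap H^{3/4}$, and for which Proposition~\ref{prop:curvature} (with $\chi\equiv1$) and Lemma~\ref{lem:gain} hold. Let $\eps=\norm{\Pi v}\le1$. Call a function depending on $\Psi$ \emph{small} if it is bounded by $C$ and has $H^{-1}$ norm at most $C\eps^{c}$, where $C$ does not depend on $\Psi$ and $c>0$ is absolute. By optimizing over $K$, a bound of the form $C(K^{c_1}\eps^{c_2}+K^{-c_3})$ on the norm, valid for all large dyadic $K$, is sufficient. We use two rules.

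\paragraph{Products} If $G$ is small, and $f$ is bounded in $L^\infty\cap H^{3/4}$, then $Gf$ is small. To see this, split $f$ at frequency $K$. The low-frequency coefficients of $f$ have $\ell_1$ norm at most $CK$, and multiplication by each corresponding mode has norm at most $CK$ on $H^{-1}$. Therefore
\[\weak{Gf}\le CK^2\weak{G}+CK^{-3/4}.\]

\paragraph{Integration along a cell} Write $\Delta_hW=W(\alpha,\theta+h)-W(\alpha,\theta)$. Suppose that $W$ is bounded, $G$ is small, and
\[|\Delta_hW-G\cdot\Delta_h\yh|\le C|\Delta_h\yh|^2\quad\textnormal{for all }h.\]
Then $W^\circ$ is small. Indeed, $\norm{\Delta_h\yh}^2\le Ch^{3/2}$, and $\weak{G\cdot\Delta_h\yh}\le C\eps^c$ uniformly in $h$ by the product rule. Set $h=K^{-4}$. For $|n|,|k|\le K$ with $k\neq0$, we have $|e^{\ii kh}-1|\ge h/2$, and so
\[|\widehat W(n,k)|\le Ch^{-1}\big(K\eps^c+h^{3/2}\big).\]
Summing the squares, and using boundedness of $W$ for the higher frequencies, we obtain $\weak{W^\circ}\le C(K^6\eps^c+K^{-1})$.

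\paragraph{Combining the steps} By Proposition~\ref{prop:curvature}, $\nabla^2\Psi(\alpha,\yh)$ is small. Define $A(\alpha)=\avg\nabla\Psi(\alpha,\yh)$. Taylor's theorem and the integration rule, applied to the entries of $W=\nabla\Psi(\alpha,\yh)$, show that $G=\nabla\Psi(\alpha,\yh)-A(\alpha)$ is small. A second application, to $W=v-A\cdot\yh$ with this $G$, shows that $(v-A\cdot\yh)^\circ$ is small.

Since $\Pi$ annihilates functions of $\alpha$ alone, it follows that $\weak{\Pi[A\cdot\yh]}\le C\eps^c$. By Lemma~\ref{lem:gain}, $A-A_0$ is small, and then $(A-A_0)\cdot\yh$ is small by the product rule. Hence $(v-A_0\cdot\yh)^\circ$ is small, as claimed.

\section{Application: reconstruction without calibration}\label{sec:application}
We now turn to finitely many noisy measurements. Divide $(0,\pi)\times\T$ into a regular grid with $N_{\textnormal{cell}}$ cells and $N_{\textnormal{img}}$ views. Cell $j$ has an unknown nonnegative response $\Lambda_j:\R^m\to\R^{n_w}$, and we set $\Lambda(\alpha,\cdot)=\Lambda_j$ for $\alpha$ in cell $j$. For each grid rectangle $\ell$ and each window $w$, we observe
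\[C_{w\ell}\sim\textnormal{Poisson}\big(I\cdot\textnormal{(average of $\Lambda_w(\alpha,\yh)$ over rectangle $\ell$)}\big),\]
where $I$ is the nominal dose. Let $d$ be the step function equal to $(C_{w\ell}/I)_w$ on rectangle $\ell$, and set
\[\eta=\big(I^{-1}+N_{\textnormal{cell}}^{-1}+N_{\textnormal{img}}^{-1}\big)^{1/4}.\]

Instead of estimating the responses $\Lambda_j$, we estimate their inverses $\Gamma_j$, in which the consistency conditions are linear. We search in the Sobolev space $\mathcal{H}=H^{r+n_w}(\R^{n_w};\R^m)$, which embeds in $C^r$. To fix the material basis, we use the test functions $\varphi_a=\sin((a+1)\alpha)\cos(a\theta)$, for $a=1,\dots,m$.

\begin{algorithm}[h]
\caption{Convex self-calibration}\label{algo:main}
\smallskip
\textbf{Input:} Normalized counts $d$; noise level $\eta$; cutoff $K=\eta^{-\gamma/2}$.

\textbf{Calibrate:} Writing $v=\Gamma_j(d)$ on cell $j$, solve
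\[\min_{\Gamma_1,\dots,\Gamma_{N_{\textnormal{cell}}}\in\mathcal{H}}\Big\{\norm{\Pi v}+\eta\max_j\norm{\Gamma_j}_{\mathcal{H}}\ :\ \inner{v_b}{\varphi_a}=\mathbf{1}\{a=b\}\textnormal{ for all }a,b\Big\}.\]
\textbf{Reconstruct:} With $v$ given by a minimizer, return
\[\hat x=\sum_{(n,k)\in\mathcal{A}:\ n\le K,\ k\neq0}\sqrt n\,\inner{v}{\sin(n\alpha)e^{\ii k\theta}}\,Z_{nk}.\]
\end{algorithm}

The calibration step of Algorithm~\ref{algo:main} is a finite-dimensional second-order cone program. This is because $\mathcal{H}$ has a reproducing kernel, and projecting $\Gamma_j$ onto the span of the kernel functions at the counts observed by cell $j$ leaves $v$ unchanged and does not increase the norm.

Define the matrix $G$ by $G_{ba}=\inner{\yh_b}{\varphi_a}$. When $\Omega=D$, its entries are independent nondegenerate Gaussians, so it is almost surely invertible.

\begin{theorem}\label{thm:estimator}
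Under Assumption~\ref{asm:object} with $\Omega=D$, the following holds almost surely. Suppose that $\norm{\Lambda}_{C^r}\le L$, and that for each $j$ there is some $\tilde\Gamma_j$ with $\norm{\tilde\Gamma_j}_{\mathcal{H}}\le L$ and $\tilde\Gamma_j(\Lambda_j(y))=y$ on the range of $\yh$. Then, with probability at least $1-C\eta^2$ over the counts,
\[\norm{\hat x-G^{-1}\xh^\circ}_{L^2(D)}\le C\eta^{\gamma/8},\]
where $C$ depends only on $\xh$, $L$, and $n_w$.
\end{theorem}
The bound on $\norm{\Lambda}_{C^r}$ matters only near the range of $\yh$, since $\Lambda$ can be cut off elsewhere. The theorem allows responses outside the model~\eqref{eqn:spectral}, such as smooth invertible distortions of the count rate.

\begin{proof}
Each entry of $d$ has variance at most $L/I$. The $\Lambda_j$ are uniformly Lipschitz and $\yh\in H^{1/2}$, so averaging over the rectangles contributes a squared error of at most $C(N_{\textnormal{cell}}^{-1}+N_{\textnormal{img}}^{-1})$. By Markov's inequality, $\norm{d-\Lambda(\alpha,\yh)}\le\eta$ with probability at least $1-C\eta^2$. We work on this event, and we may assume that $\eta$ is sufficiently small.

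The function equal to $\tilde\Gamma_j(d)$ on cell $j$ is within $C\eta$ of $\yh$. Hence there is a matrix $M'=G^{-1}+O(\eta)$ for which $(M'\tilde\Gamma_j)_j$ is feasible. Since $\Pi\yh=0$, its objective value is at most $C\eta$. The minimizer therefore satisfies
\[\max_j\norm{\Gamma_j}_{\mathcal{H}}\le C,\qquad\norm{\Pi v}\le C\eta.\]
Let $\Psi=\Gamma_j\circ\Lambda_j$ on cell $j$. Then $\norm{\Psi}_{C^r}\le C$ and $\norm{\Psi(\alpha,\yh)-v}\le C\eta$. By Theorem~\ref{thm:stable}, applied to each coordinate, there is a matrix $M$ with $\weak{(v-M\yh)^\circ}\le C\eta^\gamma$. Pairing with the $\varphi_a$ shows that $MG$ is within $C\eta^\gamma$ of the identity, and so
\[\weak{(v-G^{-1}\yh)^\circ}\le C\eta^\gamma.\]
By~\eqref{eqn:svd}, the coefficients of $\hat x$ with $n\le K$ have total $\ell_2$ error at most $CK^{3/2}\eta^\gamma$. Since $\yh\in H^{3/4}$, the omitted coefficients have $\ell_2$ norm at most $CK^{-1/4}$. Substituting $K=\eta^{-\gamma/2}$ completes the proof.
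\end{proof}

\section{Discussion}\label{sec:discussion}
Calibration is usually treated as information that must be supplied to a reconstruction algorithm. Our results show that, for almost every object, it is already contained in the scan. For objects filling the disc, they also show that the nonconvexity of the joint problem can be avoided by estimating inverse responses. The program in Algorithm~\ref{algo:main} can be solved globally by standard methods, including convex ADMM, with no restricted strong convexity condition to verify.

Several questions remain open. The exponent $\gamma$ given by our proof is very small, the constants depend on the texture, and we have not tested the estimator numerically, so the theorems do not show that self-calibration is accurate at clinical doses. Uniqueness is proved for general shapes, but stability only when the texture fills the disc, and only up to the two ambiguities. In particular, we do not claim stable recovery of the radial part of the image or of the spectra themselves. Finally, we have assumed that responses are constant during a scan and that there is no scatter. Since the mechanism behind Proposition~\ref{prop:curvature} uses only high frequencies, it would be interesting to know whether it tolerates slow drift or a smooth scatter background.

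\begin{thebibliography}{99}\small
\bibitem[Alvarez and Macovski(1976)]{alvarez} R.~E. Alvarez and A.~Macovski. Energy-selective reconstructions in X-ray computerised tomography. \emph{Physics in Medicine and Biology}, 21:733--744, 1976.
\bibitem[Bal and Terzioglu(2020)]{bal} G.~Bal and F.~Terzioglu. Uniqueness criteria in multi-energy CT. \emph{Inverse Problems}, 36:065006, 2020.
\bibitem[Barber and Sidky(2024)]{barber} R.~F. Barber and E.~Y. Sidky. Convergence for nonconvex ADMM, with applications to CT imaging. \emph{Journal of Machine Learning Research}, 25(38):1--46, 2024. arXiv:2006.07278.
\bibitem[Chen and Pananjady(2026)]{chen} X.~Chen and A.~Pananjady. Signal recovery in the polychromatic computed tomography model: Injectivity and complexity. arXiv:2609.23040, 2026.
\bibitem[Cormack(1964)]{cormack} A.~M. Cormack. Representation of a function by its line integrals, with some radiological applications. II. \emph{Journal of Applied Physics}, 35:2908--2913, 1964.
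\bibitem[Gu and Dogand\v{z}i\'c(2015)]{gu} R.~Gu and A.~Dogand\v{z}i\'c. Polychromatic X-ray CT image reconstruction and mass-attenuation spectrum estimation. arXiv:1509.02193, 2015.
\bibitem[Ha et~al.(2018)]{ha} W.~Ha, E.~Y. Sidky, R.~F. Barber, T.~G. Schmidt, and X.~Pan. Alternating minimization based framework for simultaneous spectral calibration and image reconstruction in spectral CT. In \emph{IEEE Nuclear Science Symposium and Medical Imaging Conference}, 2018.
\bibitem[Hunt et~al.(1992)]{hunt} B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the American Mathematical Society}, 27:217--238, 1992.
\bibitem[Kahane(1985)]{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}. Cambridge University Press, second edition, 1985.
\bibitem[Katsevich(2025)]{katsevich} A.~Katsevich. Analysis of beam hardening streaks in tomography. arXiv:2505.03095, 2025.
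\bibitem[Kurylev et~al.(2018)]{kurylev} Y.~Kurylev, M.~Lassas, and G.~Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Inventiones Mathematicae}, 212:781--857, 2018.
\bibitem[Lesaint and Rit(2022)]{lesaint} J.~Lesaint and S.~Rit. Consistency-based auto-calibration of the spectral model in dual-energy CT. \emph{Proceedings of SPIE}, 12304:123040F, 2022.
\bibitem[Lou et~al.(2026)]{lou} M.~Lou, K.~Verchand, S.~Fridovich-Keil, and A.~Pananjady. Accurate, provable, and fast polychromatic tomographic reconstruction: A variational inequality approach. \emph{SIAM Journal on Imaging Sciences}, 19:446--479, 2026.
\bibitem[McLean(2000)]{mclean} W.~McLean. \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press, 2000.
\bibitem[Natterer(2001)]{natterer} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. SIAM, 2001.
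\bibitem[Palacios et~al.(2018)]{palacios} B.~Palacios, G.~Uhlmann, and Y.~Wang. Quantitative analysis of metal artifacts in X-ray tomography. \emph{SIAM Journal on Mathematical Analysis}, 50:4914--4936, 2018.
\bibitem[Park et~al.(2017)]{park} H.~S. Park, J.~K. Choi, and J.~K. Seo. Characterization of metal artifacts in X-ray computed tomography. \emph{Communications on Pure and Applied Mathematics}, 70:2191--2217, 2017.
\bibitem[Sidky et~al.(2022)]{sidky} E.~Y. Sidky, E.~R. Paul, T.~Gilat-Schmidt, and X.~Pan. Spectral calibration of photon-counting detectors at high photon flux. \emph{Medical Physics}, 2022. doi:10.1002/mp.15942.
\bibitem[Wang(2023)]{wang} Y.~Wang. Identification of nonlinear beam-hardening effects in X-ray tomography. arXiv:2304.05320, 2023.
\end{thebibliography}

\appendix
\section{Additional details and proofs}

Throughout, $N$ and $J$ are large dyadic integers. We write $f\lesssim g$ if, for every $\epsilon>0$, we have $f\le C_\epsilon N^\epsilon g$ with a deterministic constant $C_\epsilon$ (in Appendix~\ref{app:gain}, $J$ replaces $N$). ``Eventually'' means almost surely for all sufficiently large dyadic values. By the Borel--Cantelli lemma, any event whose failure probability decays polynomially holds eventually. By~\eqref{eqn:svd},
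\begin{equation}\label{eqn:PXi}
P\Xi=\sum_{(n,k)\in\mathcal{A}}2s_n\,\xi_{nk}\sin(n\alpha)e^{\ii k\theta},\qquad s_n=\frac{\sigma}{n^2\log^2(n+1)}.
\end{equation}
We also use a standard bound. If a centered Gaussian polynomial of degree $O(N)$, on $D$ or on $\T^2$, has pointwise variance at most $1$, then its supremum has $L^p$ norm at most $C_p\sqrt{\log N}$. This follows from a union bound over a grid of $N^{O(1)}$ points (see \citet[Chapter 6]{kahane}).

\subsection{Proof of Lemma~\ref{lem:regularity}}\label{app:regularity}
Since $|Z_{nk}|\le\sqrt n$, the terms of $\Xi$ with $N<n\le2N$ have total pointwise variance at most $C\sigma^2/\log^4N$. The expected supremum of their sum is at most $C\sigma(\log N)^{-3/2}$, which is summable over dyadic $N$. This proves the first claim.

For an image with Zernike coefficients $x_{nk}$, set $[x]_\tau^2=\sum n^{2\tau}|x_{nk}|^2$. Then $\norm{Px}_{H^{\tau+1/2}}\le C[x]_\tau$ by~\eqref{eqn:svd}, and $\E[\Xi]_\tau^2<\infty$ for $\tau<1/2$. The differential equation of the Zernike polynomials gives the identity
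\[\sum(n^2-1)|x_{nk}|^2=\frac1\pi\int_D\big(|\nabla x|^2-|z\cdot\nabla x|^2\big)\,\mathsf{d}z.\]
The integrand lies between $(1-|z|^2)|\nabla x|^2$ and $|\nabla x|^2$. By interpolation, for $0\le\tau\le1$ we have $[x]_\tau\le C\norm{x}_{H^\tau(D)}$, and also $\norm{x}_{H^\tau(\Omega)}\le C[x]_\tau$ if $\overline\Omega\subset D$. Extension by zero from a Lipschitz domain is bounded on $H^\tau$ for $0\le\tau<1/2$ \citep[Chapter 3]{mclean}. Hence $\E[\xh]_\tau^2<\infty$ for all $\tau<1/2$, which proves the second claim.

\subsection{Isolating two waves in the texture}\label{app:split}
Fix a probe and two materials $a,b$, possibly equal. Let $c>0$ be a sufficiently small constant, depending on the probe. Let $I_1$ and $I_2$ consist of the integer pairs $(n,k)$ with $n-k$ odd that lie within $cN$, in each coordinate, of $(N,\kappa_1N)$ and of $(-N,-\kappa_2N)$, respectively. Let $\chi_N$ be the Fourier series of $\chi$ truncated to $|n|,|k|\le cN$, and write $f^\vee(\alpha,\theta)=f(-\alpha,\theta)$. With independent standard complex Gaussians $g_{nk}$, define
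\[X_j=|I_j|^{-1/2}\sum_{(n,k)\in I_j}g_{nk}e_{nk},\qquad\delta_j=2\,\textnormal{Re}\big[\chi_NX_j-(\chi_NX_j)^\vee\big],\qquad\delta=t\,(\delta_1\ev_a+\delta_2\ev_b).\]
The amplitude is $t=c'Ns_{2N}$ for a small constant $c'>0$, so that $N^{-1}\lesssim t\lesssim N^{-1}$.

\begin{lemma}\label{lem:split}
After enlarging the probability space, for each large $N$ we can write $\yh=y'+\delta+\varrho$, where $y'$ is independent of $(X_1,X_2)$, $\E\norm{y'}_{H^\tau}^2\le\E\norm{\yh}_{H^\tau}^2$, and $\E\norm{\varrho}_\infty^2\le CN^{-6}$.
\end{lemma}
\begin{proof}
Let $\mathcal{W}$ be the space of $\R^m$-valued trigonometric polynomials that are odd in $\alpha$ and whose frequencies have $|k|<|n|\le2N$ with $n-k$ odd. The frequencies of $\chi$ have $n-k$ even, so $\delta\in\mathcal{W}$ when $c$ is small. By~\eqref{eqn:svd}, $\delta=P\Xi_N$ for a random polynomial $\Xi_N$.

The covariance operator of $\delta$ has norm at most $Ct^2N^{-2}$. By~\eqref{eqn:PXi}, that of $P\Xi$ preserves $\mathcal{W}$ and is at least $2s_{2N}^2$ times the identity there. For small $c'$ the difference is positive semidefinite, so we may write $\Xi=\Xi'+\Xi_N$ with $\Xi'$ independent of $(X_1,X_2)$. Set
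\[y'=P(x_0+\mathbf{1}_\Omega\Xi'),\qquad\varrho=-P(\mathbf{1}_{D\setminus\Omega}\,\Xi_N).\]
Since $y'=\E[\yh\mid\Xi']$, the bound on $y'$ is Jensen's inequality. If $\Omega=D$, then $\varrho=0$.

Otherwise, it suffices to show the following for each $(n,k)\in I_1\cup I_2$: if $h=\chi_Ne_{nk}$, then the polynomial $f$ with $Pf=h-h^\vee$ is $O(N^{-p})$ on $D\setminus\Omega$, uniformly, for every $p$. Let $|\partial_\alpha|$ be the operator that multiplies $e_{nk}$ by $|n|$, and let $q=|\partial_\alpha|h$. By~\eqref{eqn:zernike} and~\eqref{eqn:svd},
\[f(z)=\frac1{2\pi}\int_0^{2\pi}\frac{(q-q^\vee)(\alpha,\theta)}{2\sin\alpha}\bigg|_{\cos\alpha=z\cdot u_\theta}\mathsf{d}\theta.\]
The $\alpha$-frequencies of $h$ all have one sign, so $q=\pm\ii\,\partial_\alpha(\chi_Ne_{nk})$. Replacing $\chi_N$ by $\chi$ changes $q$ by $O(N^{-p})$ in $C^1$. Since $q-q^\vee$ vanishes where $\sin\alpha=0$, this changes the integrand by $O(N^{-p})$.

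What remains is a sum of two oscillatory integrals, one for each branch $\alpha=\pm\arccos(z\cdot u_\theta)$. Their amplitudes are supported where $(\alpha,\theta)$ lies in the support of $\chi$. There $|\sin\alpha|$ is bounded below, so all $\theta$-derivatives of the amplitude and of the phase $n\alpha+k\theta$ are $O(N)$. The derivative of the phase has modulus
\[\Big|k-n\,\frac{z\cdot u_\theta^\perp}{\sin\alpha}\Big|=\frac{|n|}{|\sin\alpha|}\,\big|z-z_{k/n}(\alpha,\theta)\big|.\]
For small $c$, the points $z_{k/n}(\alpha,\theta)$ stay in a fixed compact subset of $\Omega$. For $z\notin\Omega$, this modulus is therefore at least a constant times $N$, and repeated integration by parts gives the claim.
\end{proof}

The next lemma says that averaging within a single cell reduces fluctuations by a factor of $\sqrt N$. It is what allows us to treat the cells separately.

\begin{lemma}\label{lem:variance}
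Fix $\alpha$, and let $Y(\theta)$ be a product of at most four factors of the form $X_j(\pm\alpha,\theta)$ or $\overline{X_j(\pm\alpha,\theta)}$. For any fixed $f\in L^2(\T)$,
\[\E\big|\avg[f\cdot(Y-\E Y)]\big|^2\le CN^{-1}\norm{f}^2.\]
\end{lemma}
\begin{proof}
By Isserlis' formula, the covariance of $Y(\theta)$ and $Y(\theta')$ is a sum of boundedly many products of second moments, and each product has at least one factor pairing $\theta$ with $\theta'$. Such a factor is a trigonometric polynomial in $\theta-\theta'$, whose coefficients have $\ell_1$ norm at most $1$ and $\ell_\infty$ norm at most $C/N$. The other factors are constant in $\theta,\theta'$ and bounded by $1$. The covariance is thus a convolution kernel whose Fourier coefficients are at most $C/N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:curvature}}\label{app:curvature}

\paragraph{Reducing to exponentials} It suffices to prove the result on the event $\norm{\yh}_\infty<R/2$, for each integer $R$. Multiply $\Psi$ by a cutoff that equals $1$ on $[-R/2,R/2]^m$ and is supported in $(-R,R)^m$, and extend it with period $2\pi R$. On that event, neither side of the claimed inequality changes. We may therefore assume that
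\begin{equation}\label{eqn:series}
\Psi(\alpha,y)=\sum_{\zeta\in\mathbb{Z}^m}\psi_\zeta(\alpha)F_\zeta(y),\qquad F_\zeta(y)=e^{\ii\zeta\cdot y/R},\qquad|\psi_\zeta(\alpha)|\le C\lambda_\zeta^{-r},
\end{equation}
where $\lambda_\zeta=1+|\zeta|$. We prove the inequality for all such $\Psi$, without conditioning on the event.

\paragraph{The test function} Fix a Fourier mode $\omega=e_{nk}$ with $|n|,|k|\le N^{1/100}$, and let $T_0=\omega X_1X_2$. Its frequencies lie in the box
\[\mathcal{B}=\big\{(n,k):|n|\le3cN,\ |k-(\kappa_1-\kappa_2)N|\le3cN\big\}.\]
By the conditions on $\kappa_1,\kappa_2$, for small $c$ all frequencies in $\mathcal{B}$ are forbidden, and their $\theta$-components differ from those of $\delta$ by at least $cN$. The Fourier coefficients of $T_0$ are uncorrelated, with variances at most $|I_1|^{-1}\le CN^{-2}$, and $\E\norm{T_0}^2=1$.

Let $V$ be spanned by the projections onto the frequencies in $\mathcal{B}$ of the functions
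\[e^{\ii j\alpha}F_\zeta(y'),\qquad|j|\le N^{7/4},\quad|\zeta|\le N^{1/(8m)}.\]
Then $V$ depends only on $y'$, and $\dim V\le CN^{15/8}$. Define $T$ as the component of $T_0$ orthogonal to $V$. Its frequencies lie in $\mathcal{B}$. Conditionally on $y'$, its covariance operator has norm at most $CN^{-2}$, and
\begin{equation}\label{eqn:T}
\E\big[\norm{T-T_0}^2\mid y'\big]\le CN^{-2}\dim V\le CN^{-1/8}.
\end{equation}

Define the function of $\alpha$
\[\mathcal{R}_\zeta=\avg\big[F_\zeta(\yh)\,\overline{T}-t^2\chi^2\,\partial_a\partial_bF_\zeta(\yh)\,\overline{\omega}\big],\]
which does not depend on $\Psi$. We will show that
\begin{equation}\label{eqn:key}
\E\norm{\mathcal{R}_\zeta}_{L^1}\lesssim\lambda_\zeta^3\,t^2N^{-1/16}\quad\textnormal{for }|\zeta|\le N^{1/(8m)}.
\end{equation}
Dropping the index $\zeta$, Taylor's theorem gives
\[F(\yh)=F(y')+\nabla F(y')\cdot\delta+\tfrac12\,\delta^\top\nabla^2F(y')\,\delta+O\big(\lambda^3|\delta|^3+\lambda|\varrho|\big).\]
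Every $L^p$ norm of $\norm{\delta}_\infty$ is $\lesssim t$, so the remainder contributes $\lesssim\lambda^3N^{-3}$ to~\eqref{eqn:key}. For the other terms we use the following fact. Composition with an $L$-Lipschitz function increases the difference-quotient seminorm of $H^\tau$, $0<\tau<1$, by a factor of at most $L$. By Lemmas~\ref{lem:regularity} and~\ref{lem:split}, if $f_{>K}$ is any frequency projection of such a function of $y'$ onto frequencies of size at least $K$, where $K\le N^2$, then
\begin{equation}\label{eqn:tail}
\E\norm{f_{>K}}^2\lesssim L^2K^{-2}.
\end{equation}

\paragraph{Bounding the constant term} Let $h=\avg[F(y')\overline T]$. Since $T$ is orthogonal to $V$, the function $h$ has no frequencies of size at most $N^{7/4}$. Let $f$ be the part of $F(y')$ with $\alpha$-frequencies larger than $N^{7/4}/2$ in size. The rest of $F(y')$ contributes to $h$ only at frequencies of size at most $N^{7/4}$, so $\norm{h}\le\norm{\avg[f\overline T]}$.

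For fixed $\alpha$, the number $\avg[f\overline T]$ is a linear combination of the conjugated Fourier coefficients of $T$. Since $\mathcal{B}$ has $O(N)$ points for each $k$, the squared weights sum to at most $CN\norm{f(\alpha,\cdot)}^2$. The covariance bound for $T$ and~\eqref{eqn:tail} give
\[\E\norm{h}^2\le CN^{-1}\,\E\norm{f}^2\lesssim\lambda^2N^{-9/2}.\]
This term therefore contributes $\lesssim\lambda\,t^2N^{-1/4}$.

\paragraph{Bounding the linear term} All $\theta$-frequencies of $\delta\overline T$ have size at least $cN$. We may thus replace $\nabla F(y')$ by its part $f$ with such frequencies, which satisfies $\E\norm{f}\lesssim\lambda^2N^{-1}$ by~\eqref{eqn:tail}. Condition on $y'$. By~\eqref{eqn:T}, replacing $T$ by $T_0$ costs $\lesssim tN^{-1/16}\norm{f}$. The product $\delta\overline{T_0}$ is cubic in the Gaussians and so has mean zero. By Lemma~\ref{lem:variance}, with the factors $\chi_N$, $\chi_N^\vee$ and $\overline\omega$ absorbed into $f$, it contributes at most $CtN^{-1/2}\norm{f}$. The total is $\lesssim\lambda^2t^2N^{-1/16}$.

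\paragraph{Computing the quadratic term} Again condition on $y'$. Replacing $T$ by $T_0$ costs $\lesssim\lambda^2t^2N^{-1/16}$. By Lemma~\ref{lem:variance}, replacing $\delta\delta^\top\overline{T_0}$ by its mean then costs at most $C\lambda^2t^2N^{-1/2}$. Since $X_1$ and $X_2$ are independent and centered, only the cross term survives in this mean, leaving
\[t^2\avg\big[\partial_a\partial_bF(y')\,\overline\omega\cdot\E[\delta_1\overline{X_1}]\cdot\E[\delta_2\overline{X_2}]\big].\]
Direct calculation gives
\[\E[\delta_j\overline{X_j}]=\chi_N-\chi_N^\vee\,\phi_j,\qquad\phi_j(\alpha)=|I_j|^{-1}\sum_{(n,k)\in I_j}e^{-2\ii n\alpha},\]
where $|\phi_j|\le1$ and $\norm{\phi_j}\le CN^{-1/2}$. The product of the two expectations is thus within $CN^{-1/2}$ of $\chi^2$ in $L^2$. Finally, replacing $y'$ by $\yh$ costs $\lesssim\lambda^3t^3$. This proves~\eqref{eqn:key}.

\paragraph{Combining the terms} For $|\zeta|>N^{1/(8m)}$ we use the trivial bound $\E\norm{\mathcal{R}_\zeta}_{L^1}\le C\lambda_\zeta^2$. Since $r=30m$, the sum of $\lambda_\zeta^{2-r}$ over these $\zeta$ is $O(N^{-3})$. Let $v=\Psi(\alpha,\yh)$. As $T$ has only forbidden frequencies, $|\inner{v}{T}|\le\norm{\Pi v}\,\norm{X_1X_2}$. By~\eqref{eqn:series}, simultaneously for all $\Psi$,
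\[\big|\inner{\chi^2\partial_a\partial_b\Psi(\alpha,\yh)}{\omega}\big|\le t^{-2}\norm{X_1X_2}\,\norm{\Pi v}+\mathcal{E}_\omega,\qquad\mathcal{E}_\omega=Ct^{-2}\sum_\zeta\lambda_\zeta^{-r}\norm{\mathcal{R}_\zeta}_{L^1},\]
and $\E\,\mathcal{E}_\omega\lesssim N^{-1/16}$. There are $O(N^{1/50})$ modes $\omega$. By Markov's inequality, eventually $\sum_\omega\mathcal{E}_\omega\le N^{-1/100}$ and $\norm{X_1X_2}\le N^{1/2}$. The function $\chi^2\partial_a\partial_b\Psi(\alpha,\yh)$ is bounded, so its remaining modes have $H^{-1}$ norm $O(N^{-1/100})$. Hence, eventually,
\[\weak{\chi^2\partial_a\partial_b\Psi(\alpha,\yh)}\le C\big(N^3\norm{\Pi v}+N^{-1/100}\big)\quad\textnormal{for all }\Psi.\]
If $\norm{\Pi v}$ is small, take $N\asymp\norm{\Pi v}^{-100/301}$, or let $N\to\infty$ if $\Pi v=0$. Otherwise the claim follows by enlarging $C$. This completes the proof.

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
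Let $\eps_1=\weak{\Pi[A\cdot\yh]}$ and $K=J^4$, and fix a material $a$. For $k>0$, let $y_k(\alpha)=\avg[\yh\,e^{-\ii k\theta}]$. Since $\Omega=D$, these are independent Gaussian functions, and $\sum_{k>k_0}\E\norm{y_k}^2\lesssim k_0^{-2}$ for $k_0\le K$ by Lemma~\ref{lem:regularity}. In this subsection, $g_{nk}$ denotes the $a$-th entry of $-\ii\xi_{nk}$. By~\eqref{eqn:PXi}, it enters $y_k$ through the term $s_ng_{nk}(e^{\ii n\alpha}-e^{-\ii n\alpha})\ev_a$.

We will construct two test functions $X$ that do not depend on $A$. For each, we use the identity
\begin{equation}\label{eqn:pairing}
\inner{A\cdot\yh}{qX}=\inner{A\cdot\rho}{q},\qquad\textnormal{where }\rho=\avg[\yh\,\overline X],
\end{equation}
valid for any $q=q(\alpha)$. If $qX$ has only forbidden frequencies, then the left side is at most $\eps_1\norm{qX}_{H^1}$ in modulus.

\paragraph{Intermediate frequencies} Let $I_0=\{(n,k)\in\mathcal{A}:K<k\le2K,\ n\le k+J\}$, so that $|I_0|=KJ/2$, and set
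\[X=\frac1{|I_0|}\sum_{(n,k)\in I_0}\frac{g_{nk}}{s_n}\,e_{nk}=\sum_kX^{(k)}(\alpha)\,e^{\ii k\theta}.\]
Then $\rho=\sum_ky_k\overline{X^{(k)}}$ is a sum of independent terms. Its mean is $(1-\phi)\ev_a$, where $\phi=|I_0|^{-1}\sum_{I_0}e^{-2\ii n\alpha}$ satisfies $\norm{\phi}^2\le1/K$. At every $\alpha$ we have $\E|X^{(k)}|^2\lesssim K^2/J$. By the Cauchy--Schwarz inequality and the equivalence of Gaussian moments,
\[\E\norm{\rho-\E\rho}^2\lesssim\frac{K^2}{J}\sum_{k>K}\E\norm{y_k}^2\lesssim\frac1J.\]
Also $\E\sum|\widehat X(n,k)|\lesssim K^2=J^8$. Eventually, then, $\norm{\rho-\ev_a}\le J^{-1/3}$ and $\norm{X}_\infty\le J^9$.

If $q$ has frequencies in $[-K,-J]$, then every frequency $(n,k)$ of $qX$ has $0<n\le k$ and is forbidden. So~\eqref{eqn:pairing} gives $|\inner{A_a}{q}|\le C(J^{13}\eps_1+J^{-1/3})\norm{q}$. Since $A$ is real and $a$ was arbitrary,
\begin{equation}\label{eqn:middle}
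\Big(\sum_{J\le|j|\le K}|\widehat A(j)|^2\Big)^{1/2}\le C\big(J^{13}\eps_1+J^{-1/3}\big).
\end{equation}

\paragraph{Low frequencies} Now let $k$ range over $K_1<k\le2K_1$, where $K_1=10mJ$, and consider the vector $g=(g_{k+1,k})_k\in\mathbb{C}^{K_1}$. We can write
\[s_{k+1}^{-1}\,e^{-\ii(k+1)\alpha}\,y_k=Y_k+g_k\big(1-e^{-2\ii(k+1)\alpha}\big)\ev_a,\]
where the functions $Y_k$ are independent of $g$ and $\sum_k\E\norm{Y_k}^2\lesssim J^2$. Let $g^\perp$ be the component of $g$ orthogonal to the vectors $(\widehat Y_k(l)_b)_k$, for $|l|\le2J$ and $b=1,\dots,m$. There are at most $K_1/2$ of these vectors. By chi-squared concentration, conditionally on the $Y_k$, we eventually have $K_1/4\le|g^\perp|^2\le|g|^2\le2K_1$. Set
\[\nu=g^\perp/|g^\perp|^2,\qquad X=\sum_k\nu_k\,s_{k+1}^{-1}\,e_{k+1,k}.\]
Since $\sum_k\overline{\nu_k}g_k=1$, we obtain $\rho=\ev_a+\rho'$, where
\[\rho'=\sum_k\overline{\nu_k}\,Y_k-\ev_a\sum_k\overline{\nu_k}\,g_k\,e^{-2\ii(k+1)\alpha}.\]
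The error $\rho'$ has three properties.
\begin{itemize}
\item By construction, it has no frequencies in $[-2J,2J]$.
\item Eventually $\norm{\rho'}\le J^{1/12}$. Indeed, the second sum is bounded by $|\nu||g|\le\sqrt8$. For the first, the conditional covariance of $g^\perp$ is at most the identity, so $\E\norm{\sum_k\overline{g_k^\perp}Y_k}^2\lesssim J^2$.
\item Eventually its part with frequencies of size above $K/2$ has norm at most $J^{-1}$. This part involves only frequencies of $\yh$ of size above $K/4$, so its norm is at most $C|\nu|\,s_{2K_1+1}^{-1}K^{-3/4}\norm{\yh}_{H^{3/4}}$.
\end{itemize}
For $1\le j\le J$, the function $e^{-\ii j\alpha}X$ has only forbidden frequencies, and eventually its $H^1$ norm is at most $J^3$. Taking $q=e^{-\ii j\alpha}$ in~\eqref{eqn:pairing} gives
\[\Big|\widehat A_a(-j)+\sum_{|l|>2J}\widehat A(-j-l)\cdot\widehat{\rho'}(l)\Big|\le J^3\eps_1.\]
If $2J<|l|\le K/2$, then $J\le|j+l|\le K$, and we can apply~\eqref{eqn:middle}. For $|l|>K/2$ we use $\norm{A}\le1$. By the Cauchy--Schwarz inequality,
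\[|\widehat A_a(\pm j)|\le C\big(J^{14}\eps_1+J^{-1/4}\big)\quad\textnormal{for }1\le j\le J.\]
Finally, $\sum_j j^{-2}<\infty$, and the frequencies of $A$ of size above $J$ have $H^{-1}$ norm at most $1/J$. This proves the lemma.

\end{document}
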